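# Min-Max Graph Partitioning: Two-Sided Balance on Stars and Low Congestion on Regular Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give randomized polynomial-time bicriteria algorithms for mapping a graph onto a network with low congestion. Throughout, $\varepsilon>0$ is a constant and edge costs are polynomially bounded integers. We compare against the best perfectly balanced mapping, which is assumed to exist.

The first network is a star, where the problem is Min-Max $k$-Partitioning. We approximate the optimal cost within $O(\min\{\log^{3/4}n,\sqrt{\log n\log k}\})$, and every part has between $1-\varepsilon$ and $1+\varepsilon$ times the average weight. The best earlier ratio for imbalance $1+\varepsilon$ was $O(\log n\sqrt{\log\log n})$, with no lower bound on the weights.

The second network is a regular tree of arbitrary height $h$, with $k$ leaves and one link capacity per level. We approximate the congestion within $O(h^2\min\{\log^{3/4}n,\sqrt{\log n\log k}\})$ and overload no processor by more than a factor $(1+\varepsilon)h$.

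**Keywords and phrases** graph partitioning, congestion, local search, scheduling

## 1 Introduction

A parallel program can be described by a graph $G$ whose vertex weights measure work and whose edge costs measure communication. To run it, one assigns the vertices to the processors of a network. Every processor should receive about the same amount of work, and no link should become a bottleneck.

The simplest network is a star with $k$ identical processors at its leaves. Minimizing the total traffic is then Min-Sum $k$-Partitioning. Following Andreev and Räcke [2], Feldmann and Foschini [8] obtained an $(O(\log n),1+\varepsilon)$-approximation for it. This means that the cost is within $O(\log n)$ of the best perfectly balanced solution, and that no part exceeds $1+\varepsilon$ times the average weight.

Minimizing the traffic on the busiest link is Min-Max $k$-Partitioning. Bansal et al. [4] gave an $(O(\sqrt{\log n\log k}),2+\varepsilon)$-approximation, and Anand et al. [1] gave an $(O(\log\mathsf{OPT}),O(1))$-approximation. Räcke and Stotz [13] were the first to reach imbalance $1+\varepsilon$, with ratio $O(\log^{1.5}n\log\log n)$. They solve the problem almost exactly when $G$ is a tree, and replace a general graph by a tree cut sparsifier. The recent sparsifiers of Hajiaghayi [9] lower the resulting ratio to $O(\log n\sqrt{\log\log n})$. Such sparsifiers must lose $\Omega(\log n)$ in the worst case [9]. These guarantees bound the parts only from above, so about $\varepsilon k$ processors may receive no work at all.

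Larger machines are modelled by regular trees [10]. For a tree of height $h$, Räcke and Stotz [13] give an $(O(\log n),(1+\varepsilon)h)$-approximation for the *total* traffic. We know of no corresponding polynomial-time result for congestion. Bansal, Lee, Nagarajan and Zafer [5] study congestion in general networks, but for workloads that are shallow trees or uniform cliques.

### 1.1 Our Contribution

Write
$$\alpha(n,k)=\min\{\log^{3/4}n,\ \sqrt{\log n\log k}\}.$$
In both theorems $0<\varepsilon<1$ is fixed and edge costs are polynomially bounded integers. The hidden constants depend on $\varepsilon$.

Our first result strengthens both the cost and the balance guarantee that [13, Theorem 1] gives for general graphs.

▶ **Theorem 1.** *Suppose that $G$ has a partition into $k\ge2$ parts of equal weight. Let $\mathsf{OPT}$ be the least maximum boundary cost of such a partition. A randomized polynomial-time algorithm finds, with high probability, a partition $P_1,\dots,P_k$ such that for all $i$*
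$$(1-\varepsilon)\frac{w(V)}k\le w(P_i)\le(1+\varepsilon)\frac{w(V)}k,\qquad c(P_i)\le O(\alpha(n,k))\cdot\mathsf{OPT}.$$

Our second result extends the min-max guarantee from stars to regular trees. The overload is the same as in [13, Theorem 2].

▶ **Theorem 2.** *Consider a regular tree network of height $h$ with $k$ leaves, in which links on the same level have the same capacity. Suppose that $G$ has a perfectly balanced mapping to the leaves. A randomized polynomial-time algorithm finds, with high probability, a mapping in which every leaf has weight at most $(1+\varepsilon)h\cdot w(V)/k$. Its congestion is at most $O(h^2\alpha(n,k))$ times that of the best perfectly balanced mapping.*

The height is part of the input. Since $h\le\log_2 n$, the ratio is always polylogarithmic, and it is $O(\log^{3/4}n)$ for constant height. We claim no lower bound on the loads when $h>1$.

Both algorithms rest on partitions that cut little inside *each* part of the unknown optimum. On a star, this leaves enough cheap sets to fill the underloaded processors. On a tree, it lets us use the cuts of lower levels as additional vertex weights at higher levels.

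### 1.2 Basic Notation

The graph $G=(V,E)$ has $n$ vertices, edge costs $c$, and nonnegative rational vertex weights $w$ with $w(V)>0$. A function on vertices is extended to sets by summation. We write $c(A,A')$ for the cost of the edges between disjoint sets $A$ and $A'$. The *boundary* of $S$ is $c(S)=c(S,V\setminus S)$.

Parts of a partition may be empty. The *cut degree* $\beta(v)$ of a vertex with respect to a partition is the cost of the edges from $v$ to other parts. Thus $\beta(P)=c(P)$ for every part $P$.

A *regular tree* has $k_\ell$ nodes on level $\ell=0,\dots,h$, where $k_0=1$. Every node on level $\ell-1$ has $k_\ell/k_{\ell-1}\ge2$ children, joined to it by links of capacity $\kappa_\ell>0$. A mapping of $V$ to the leaves gives each node a *part*, which consists of the vertices mapped below that node. The *congestion* is the maximum of $c(P)/\kappa_\ell$ over all levels $\ell\geq1$ and all parts $P$ on level $\ell$.

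"Can be computed" means in randomized polynomial time with high probability. A subroutine whose hypothesis is false still halts in polynomial time, and may report failure. As is customary, we ignore the arbitrarily small error in solving semidefinite programs.

## 2 Min-Max K-Partitioning

We first show how to find one small set with a cheap boundary. A local search turns such sets into a partition. We apply this search recursively to constant depth, and a dynamic program chooses which of the resulting pieces to pack into $k$ bins.

### 2.1 Finding a Small Set

▶ **Lemma 3.** *Fix $0<\delta\le1$. Let $\omega\ge0$ be vertex sizes with $\omega(V)\le K$, where $2\le K\le n^{O(1)}$, and let $y\ge0$ be vertex prices. Suppose that some set $S$ has $\omega(S)\le1$, $y(S)>0$ and $c(S)\le y(S)$. Then a set $X$ can be computed with*
$$\omega(X)\le1+\delta,\qquad y(X)>0,\qquad c(X)\le O(\alpha(n,K))\,y(X).$$

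The bound $\sqrt{\log n\log K}$ is due to Bansal et al. [4], and we use a variant of their relaxation. To obtain $\log^{3/4}n$, we reduce $K$ by a random walk before rounding.

Guess $Y$ with $Y/2\le y(S)\le Y$. Find vectors $x_v$ such that squared Euclidean distance satisfies the triangle inequality on $\{x_v\}\cup\{0\}$ and, with $d(u,v)=\|x_u-x_v\|^2$,
$$\sum_v y_v\|x_v\|^2=1,\qquad \sum_e c(e)d(e)+Y\sum_v\omega_v\|x_v\|^2\le3,\tag{1}$$
$$\sum_v\omega_v\,(x_u\cdot x_v)\le\|x_u\|^2,\qquad \sum_v y_v\,(x_u\cdot x_v)\le Y\|x_u\|^2\qquad(u\in V).\tag{2}$$
This semidefinite program has the solution $x_v=\mathbf 1_S(v)/\sqrt{y(S)}$. The triangle inequalities imply $x_u\cdot x_v\ge0$ and $\big|\|x_u\|^2-\|x_v\|^2\big|\le d(u,v)$.

We pass to vectors of similar length. Let $U_r=\{v:r<\|x_v\|^2\le2r\}$, so that $\int_0^\infty y(U_r)\,dr=1/2$. An edge $e$ leaves $U_r$ for a set of values $r$ of measure at most $\frac32d(e)$. Since $\frac32+2\ln2\le3$, Equation (1) gives
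$$\int_0^\infty\Big(c(U_r)+y(U_r)+Y\omega(U_r)+\frac2r\sum_{e\subseteq U_r}c(e)d(e)\Big)dr\le\frac12+9.$$
Hence, among the $O(n)$ different sets $U_r$, we find a set $U$ with $y(U)>0$ for which the integrand is at most $19y(U)$.

Divide all vectors by $\sqrt r$ and rescale $d$ accordingly. Now $1\le\|x_v\|^2\le2$ on $U$, and (2) still holds. Define lengths and masses on $G[U]$ by
$$\hat d(e)=d(e)+\zeta,\qquad m_v=\zeta+y_v+Y\omega_v+\sum_{e\ni v,\ e\subseteq U}c(e)\hat d(e),$$
where $\zeta>0$ is so small that
$$c(U)+m(U)\le20\,y(U).\tag{3}$$

The next proof combines two known ideas. The first is that entropy limits the speed of a random walk, in the spirit of Varopoulos and Carne [15, 6]. The second is the trace argument of Arora, Barak and Steurer [3]; see also [12].

▶ **Lemma 4.** *Let $t\ge1$, and let $U'\subseteq U$ satisfy $y(U')\ge y(U)/2$. A nonempty set $P\subseteq U'$ can be computed with*
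$$m(P)\le640\exp(2t)\,Y,\qquad c(P,U'\setminus P)\le O(\log n/\sqrt t)\,m(P).$$

**Proof.** All sums in this proof range over $G[U']$. Put $N=\lceil\ln n\rceil$ and $M=m(U')$. By (3), $M\le40y(U')$.

Let $\nabla_e g$ be the difference of $g$ along a fixed orientation of $e$. Define
$$\langle f,g\rangle=\sum_v m_vf(v)g(v),\qquad \mathcal E(f,g)=\sum_e\frac{c(e)}{\hat d(e)}\nabla_ef\,\nabla_eg,$$
and let $L$ be the operator with $\mathcal E(f,g)=\langle f,Lg\rangle$. For $\tau>0$, the operator $Q_\tau=(I+\tau L)^{-1}$ is self-adjoint, preserves nonnegativity and fixes constants. With $\chi_u=\mathbf 1_{\{u\}}/m_u$, every operator $R$ has trace $\sum_u m_u\langle\chi_u,R\chi_u\rangle$.

*Step 1: the walk is slow.* Let $\tau=1/(6400N)$ and $q_u=Q_\tau\chi_u$. Then $q_u(v)=q_v(u)$ and $\langle q_u,1\rangle=1$, and for every $g$
$$\tau\,\mathcal E(q_u,g)=g(u)-\langle q_u,g\rangle.\tag{4}$$
The function $q_u$ is positive on the component of $u$ and zero elsewhere. Apply (4) on that component with $g=\ln q_u$. We have $q_u(u)\le1/m_u$, and Jensen's inequality gives $-\langle q_u,\ln q_u\rangle\le\ln M$. Therefore
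$$\tau\sum_u m_u\,\mathcal E(q_u,\ln q_u)\le\sum_u m_u\ln(M/m_u)\le MN.$$

Next apply (4) with $g=d(u,\cdot)$, for which $|\nabla_eg|\le\hat d(e)$. Use Cauchy–Schwarz and the inequality $(a-b)^2\le(a-b)(\ln a-\ln b)(a+b)/2$. Since $\sum_um_uq_u(v)=1$, we obtain
$$\Delta:=\sum_{u,v}m_um_vq_u(v)d(u,v)\le\tau\sum_{u,e}m_uc(e)|\nabla_eq_u|\le\tau\sqrt{\frac{MN}\tau}\sqrt{\sum_ec(e)\hat d(e)}\le\frac M{80}.$$

*Step 2: many eigenvalues are small.* Let $\varphi_i$ be an orthonormal eigenbasis of $L$ with eigenvalues $\lambda_i$. Write $x_v=\sum_i\varphi_i(v)z_i$ with vectors $z_i$. Then
$$\Delta=2\sum_i\frac{\tau\lambda_i}{1+\tau\lambda_i}\|z_i\|^2\ge\sum_{\lambda_i>1/\tau}\|z_i\|^2.$$
Let $p$ be the number of eigenvalues that are at most $1/\tau$. Let $\Pi$ be the orthogonal projection onto the span of the corresponding $z_i$. Then $\sum_vm_v\|x_v-\Pi x_v\|^2\le\Delta$. As $y\le m$,
$$\sum_vy_v\|\Pi x_v\|^2\ge y(U')-\Delta\ge M/80.$$
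The matrix $\sum_vy_vx_vx_v^{\mathsf T}$ has the same nonzero eigenvalues as the nonnegative matrix $(y_v\,x_u\cdot x_v)_{u,v}$. By (2), the row sums of the latter are at most $2Y$. The left-hand side above is thus at most $2Yp$, and so $p\ge M/(160Y)$.

*Step 3: a small level set.* Let $\sigma=\tau t/N$ and $\Theta_j=\operatorname{tr}Q_\sigma^{2j}$. The sequence $\Theta_j$ is nonincreasing, with $\Theta_0\le n$ and $\Theta_N\ge\max\{1,p\exp(-2t)\}$. Hence $\Theta_{j-1}\le3\Theta_j$ for some $1\le j\le N$. The functions $\psi_u=Q_\sigma^j\chi_u$ satisfy
$$\sum_um_u\langle\psi_u,\psi_u\rangle=\Theta_j,\qquad\sum_um_u\mathcal E(\psi_u,\psi_u)=\operatorname{tr}(LQ_\sigma^{2j})\le\frac{\Theta_{j-1}}\sigma\le\frac{3\Theta_j}\sigma.$$

Put $\theta=\Theta_j/(4M)$ and $g_u=\max\{\psi_u-\theta,0\}$. Since $\langle\psi_u,1\rangle=1$, the support of $g_u$ has mass at most $1/\theta\le640\exp(2t)Y$. From $g_u^2\ge\psi_u^2-2\theta\psi_u$ we get $\sum_um_u\langle g_u,g_u\rangle\ge\Theta_j/2$. Truncation does not increase $\mathcal E$, so some $g=g_u\ne0$ has $\mathcal E(g,g)\le(6/\sigma)\langle g,g\rangle$.

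By Cauchy–Schwarz and the definition of $m$,
$$\sum_ec(e)|\nabla_e(g^2)|\le\sqrt{\mathcal E(g,g)\cdot2\langle g,g\rangle}\le\sqrt{12/\sigma}\,\langle g,g\rangle.$$
Averaging over thresholds gives a nonempty superlevel set $P$ of $g^2$, contained in the support of $g$, with $c(P,U'\setminus P)\le\sqrt{12/\sigma}\,m(P)$. Finally, $\sqrt{12/\sigma}=O(\log n/\sqrt t)$. ◀

We finish the rounding with orthogonal separators.

▶ **Theorem 5** ([7]; see [4, Theorem 2.2]). *Consider at most $n$ vectors $x_v$ of bounded norm that, together with the origin, satisfy the triangle inequalities for squared distance. Fix $0<\eta<1$ and let $2\le\mu\le n^{O(1)}$. There are $\rho\ge n^{-O(1)}$ and $D=O(\sqrt{\log n\log\mu})$ such that a random set $X$ with the following properties can be sampled in polynomial time.*

1. $\Pr[u\in X]=\rho\|x_u\|^2$.
2. *If $d(u,v)\ge\eta\min\{\|x_u\|^2,\|x_v\|^2\}$, then* $\Pr[u,v\in X]\le\Pr[u\in X]/\mu$.
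3. *The probability that $X$ separates $u$ from $v$ is at most $\rho D\,d(u,v)$.*

**Proof of Lemma 3.** Let $t=\lceil\sqrt{\ln n}\rceil$ and $\alpha=\alpha(n,K)$. We first find a nonempty set $P\subseteq U$ with
$$m(P)=O(y(P)),\qquad c(P)=O(\alpha)\,y(P),\qquad\omega(P)\le K':=640\min\{K,\exp(2t)\}.$$
If $K\le\exp(2t)$, take $P=U$.

Otherwise $\alpha=\Theta(\log^{3/4}n)$. Remove sets $P_1,P_2,\dots$ from $U$ by Lemma 4 until less than half of the price remains. By (3),
$$\sum_i\big(c(P_i)+\alpha\, m(P_i)\big)\le c(U)+O(\alpha)m(U)=O(\alpha)\sum_iy(P_i).$$
So some $P_i$ satisfies the first two bounds. It satisfies the third because $Y\omega\le m$.

Apply Theorem 5 to $P$ with $\eta=\delta/4$ and $\mu=4K'/\delta$. Then $D=O(\alpha)$. Condition on $u\in X$. A vertex $v$ with $d(u,v)<\eta\|x_u\|^2$ satisfies
$$x_u\cdot x_v\ge\|x_u\|^2-d(u,v)>(1-\eta)\|x_u\|^2.$$
By (2), these vertices have total size at most $1/(1-\eta)\le1+\delta/2$. The other vertices of $X$ have expected total size at most $K'/\mu=\delta/4$. Hence $\omega(X)\le1+\delta$ with conditional probability at least $1/2$.

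Without conditioning, $\mathbb E[c(X)]\le\rho(2c(P)+Dm(P))$. Put $a_0=4(2c(P)+Dm(P))/y(P)=O(\alpha)$. The random variable
$$y(X)\,\mathbf 1[\omega(X)\le1+\delta]-c(X)/a_0$$
has mean at least $\rho y(P)/4$ and never exceeds $y(P)$. It is therefore positive with probability at least $\rho/4$. Whenever it is positive, $X$ is as required. ◀

### 2.2 Locally Cheap Partitions

Let $\mathcal X$ be a list of sets, and let $P_X\subseteq X$, for $X\in\mathcal X$, be the parts of a partition of $V$. To *expand* $X$ means to set $P_X=X$ and to delete $X$ from all other parts. This is the uncrossing step of [4].

After an expansion, the cut edges that touch $X$ are exactly the edges that leave $X$. No other edge changes its status. Since costs are polynomially bounded integers, we get the following.

▶ **Observation 6.** *Expand sets as long as this lowers the total cost of the cut edges. The process stops after polynomially many steps. Afterwards, the cut edges that touch any $X\in\mathcal X$ cost at most $c(X)$. In particular, $c(P_X)\le c(X)$ and $\beta(X)\le2c(X)$.*

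We find new sets to expand by using the current cut degrees as prices. Similar improvement steps occur in constructions of decomposition trees [11, 9]. The family $\mathcal F$ below is empty until Section 3.

▶ **Lemma 7.** *Fix $0<\delta\le1$. Let sizes $\omega\geq 0$, a bound $B>0$, an integer $2\le k\le n$ and a family $\mathcal F$ of vertex sets be given. Suppose that $V$ has a partition $S_1,\dots,S_k$ with $\omega(S_i)\le1$ and $c(S_i)\le B$. Put $T=\sum_ic(S_i)$. For some $a=\Theta(\alpha(n,k))$, a partition with cut degree $\beta$ can be computed such that:*

1. *Every part $P$ lies in a set $X$ with $c(P)\le c(X)$. Either $X\in\mathcal F$, or $\omega(X)\le1+\delta$ and $c(X)\le aB$.*
2. *$\beta(S_i)\le3a\,(c(S_i)+T/k)$ for all $i$.*
3. *The cut edges that touch any $X\in\mathcal F$ cost at most $c(X)$.*

**Proof.** For prices $y\ne0$, call $S_i$ a *witness* if $c(S_i)\le y(S_i)$ and $y(S_i)\ge y(V)/(2k)$. We claim that if a witness exists, then we can compute $X$ with
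$$\omega(X)\le1+\delta,\qquad y(X)>0,\qquad c(X)\le a\min\{y(X),B\}.\tag{5}$$

Guess an integer $j\ge0$ such that $y'=2^{-j}y$ satisfies $c(S_i)\le y'(S_i)\le2B$. Apply Lemma 3 with accuracy $\delta'=\delta/3$, prices $y'$ and sizes
$$\omega'=\frac{\omega+\delta'y'/(2B)}{1+\delta'}.$$
Here $\omega'(S_i)\le1$ and $\omega'(V)\le3k$. The output has $\omega(X)\le(1+\delta')^2\le1+\delta$ and $y'(X)=O(B)$. This proves the claim.

For each vertex $v$, use the claim with price $B$ on $v$ and price zero elsewhere. This gives a set $X_v\ni v$. Let $\mathcal X$ consist of these sets and $\mathcal F$, and initially put $v$ into the part of $X_v$.

Now alternate two steps. First, run the process of Observation 6. Second, try to obtain (5) for the prices $y=\beta/(3a)$. If this succeeds, then $c(X)\le\beta(X)/3<\beta(X)/2$, so expanding $X$ lowers the cut. We then add $X$ to $\mathcal X$ and continue. We stop when $\beta=0$ or when the attempt fails.

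Properties 1 and 3 follow from Observation 6. At the end there is no witness, so $\beta(S_i)\le3a\,c(S_i)+\beta(V)/(2k)$ for all $i$. Summing over $i$ gives $\beta(V)\le6aT$, and Property 2 follows. ◀

### 2.3 Decomposing and Packing

Suppose that we are given $W,B>0$, and that $V$ has an unknown partition $S_1,\dots,S_k$ with $w(S_i)\le W$ and $c(S_i)\le B$. Every $S_i$ then weighs at least
$$W^-:=w(V)-(k-1)W.$$
Assume $\varepsilon\le1/20$ and write $\alpha=\alpha(n,k)$. As in [2], we build a decomposition tree and select nodes from it by dynamic programming.

The root is $V$. Its children are the nonempty parts given by Lemma 7 with $\omega=w/W$ and $\delta=\varepsilon/2$. A non-root node $P$ is *large* if $w(P)>\varepsilon W$, and *small* otherwise.

For each large node $P$, run Lemma 7 on $G[P]$ with $\omega=w/((1-\varepsilon)w(P))$ and $\delta=\varepsilon/2$. Accept the result if every part weighs at most $(1-\varepsilon/2)w(P)$ and has boundary at most $aB$ in $G[P]$. The nonempty parts of an accepted result become the children of $P$.

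The depth of the tree is at most some $J=O(\varepsilon^{-1}\log\varepsilon^{-1})$. Put $A=6aJ+1=O(\alpha)$. Every node has $c(P)\le aJB\le AB$.

The lower bound on the weights needs a further step, because a set $S_i$ may consist entirely of thin slivers of large nodes. We therefore cut a cheap *chip* from every node.

▶ **Lemma 8.** *For each non-root node $P$, a chip $F(P)\subseteq P$ can be computed with $c(F(P))\le O(\alpha)\,w(F(P))B/W$. If $P$ is large, then $w(F(P))\le3\varepsilon w(P)$. Moreover, let $Z\subseteq P$, and assume $w(Z)\le\varepsilon w(P)$ if $P$ is large. Then*
$$w(F(P))\ge w(Z)-\frac{\varepsilon W}{AB}\,c(Z)-\frac{\varepsilon W}B\,c(Z,P\setminus Z).\tag{6}$$

**Proof.** Let $\lambda=\varepsilon W/(AB)$. A minimum cut computation finds $P'\subseteq P$ maximizing $w(P')-\lambda c(P')$. Compare $P'$ with $P'\cup Z$, and with $P'\setminus X$ for $X\subseteq P'$. This gives
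$$w(Z\setminus P')\le\lambda c(Z),\qquad c(X)\le2c(X,P'\setminus X)+w(X)/\lambda.\tag{7}$$
If $P$ is small, these inequalities show that $F(P)=P'$ works.

If $P$ is large, start with $F=\emptyset$. While $w(F)<\varepsilon w(P)$, call Lemma 3 on $G[P']$ with $\delta=1$, $K=1/\varepsilon$ and sizes $w/(\varepsilon w(P))$. The price of $v$ is zero if $v\in F$, and $w(v)B/(\varepsilon W)$ otherwise. Add the output to $F$, or stop if the call fails. Let $F(P)$ be the final set $F$.

Each successful call adds a new vertex, and adds weight at most $2\varepsilon w(P)$. Hence $w(F)\le3\varepsilon w(P)$. Summing the guarantees of the calls gives $c(F,P'\setminus F)\le O(\alpha)w(F)B/W$. Now (7) gives the bound on $c(F)$.

If $w(F)\ge\varepsilon w(P)$, then (6) is immediate. Otherwise the last call failed, so $Z\cap P'$ does not satisfy the hypothesis of Lemma 3. This implies
$$w\big((Z\cap P')\setminus F\big)\le\frac{\varepsilon W}{B}\,c(Z,P\setminus Z).$$
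Together with (7), this proves (6). ◀

Round the weight of each large node up to the next number of the form $\varepsilon W(1+\varepsilon)^j$. Only a constant number of values occur.

A *plan* is a set $\mathcal D$ of non-root nodes that partitions $V$, together with an assignment of its large members to $k$ bins. Let $L_i$ be the total rounded weight in bin $i$. The *deficit* of the bin is $\mathrm{def}_i=\max\{0,W^--2\varepsilon W-L_i\}$. The plan is *valid* if
$$\sum_{P\in\mathcal D}c(P)\le AkB,\qquad\max_iL_i\le(1+3\varepsilon)W,\qquad\sum_{P\in\mathcal D}w(F(P))\ge\sum_i\mathrm{def}_i.$$

▶ **Lemma 9.** *A valid plan exists and can be computed.*

**Proof.** Say that a large node $P$ has *home* $i$ if $w(P\cap S_i)>(1-\varepsilon)w(P)$. If $P$ has no home, then the sets $P\cap S_i$ satisfy the hypothesis of Lemma 7 in $G[P]$, so the split of $P$ was accepted.

Descend from the root, and stop at nodes that are small or have a home. This defines $\mathcal D$. Assign each large member to its home. Then $L_i\le\frac{1+\varepsilon}{1-\varepsilon}W\le(1+3\varepsilon)W$.

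Let $\beta$ be the cut degree of $\mathcal D$. Property 2 of Lemma 7 holds at every node through which we descended. Nodes of equal depth are disjoint. So the boundaries of the sets $P\cap S_i$ in the graphs $G[P]$ sum to at most $B$ per depth, and the values of $T$ sum to at most $kB$ per depth. Hence $\beta(S_i)\le6aJB$, and
$$\beta(S_i)+c(S_i)\le AB.\tag{8}$$
Summing over $i$ gives the first condition.

For the third condition, let $I=\{i:\mathrm{def}_i>0\}$. For $P\in\mathcal D$, let $Z_P$ be the union of the sets $P\cap S_i$ over all $i\in I$ other than the home of $P$. If $P$ is large, then $w(Z_P)\le\varepsilon w(P)$. Furthermore,
$$\sum_Pw(Z_P)\ge\sum_{i\in I}(W^--L_i),\qquad\sum_Pc(Z_P,P\setminus Z_P)\le|I|B,\qquad\sum_Pc(Z_P)\le|I|AB,$$
where the last bound uses (8). Summing (6) over $P\in\mathcal D$ gives
$$\sum_Pw(F(P))\ge\sum_{i\in I}(W^--L_i-2\varepsilon W)=\sum_i\mathrm{def}_i.$$

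To compute a plan, call the vector that counts the large nodes of each rounded weight a *profile*. There are polynomially many profiles, and polynomially many values of the total boundary. For every tree node, profile and total boundary, we tabulate the largest total chip weight of a partition of that node into nodes of its subtree. The entries are obtained by either selecting the node itself, unless it is the root, or combining the tables of its children one at a time.

A second dynamic program adds one bin at a time. For every profile, it finds the least total deficit of an assignment with all $L_i\le(1+3\varepsilon)W$. Comparing the two tables yields a valid plan. ◀

Sets of small weight are placed greedily.

▶ **Lemma 10.** *Let $0<\eta\le1$ and $w(V)\le kW$. Suppose that $V$ is partitioned into $k$ bins and some loose sets. Each loose set has weight at most $\eta W$ and a load in $[0,z]$, and the loads sum to at most $kz$. Then the loose sets can be added to the bins so that each bin receives load at most $3z/\eta$. Every bin that receives a set ends with weight at most $(1+2\eta)W$.*

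**Proof.** At any time, at least $k-k/(1+\eta)\ge\eta k/2$ bins weigh at most $(1+\eta)W$. One of them has received load at most $2z/\eta$ so far. Give it the next set. ◀

▶ **Theorem 11.** *Let $2\le k\le n$ and $W,B>0$ be given. Suppose that $V$ has a partition into $k$ parts of weight at most $W$ and boundary at most $B$. Then a partition into $k$ parts can be computed in which every part has weight in $[W^--\varepsilon W,\ (1+\varepsilon)W]$ and boundary $O(\alpha(n,k))B$.*

**Proof.** Take a valid plan. For each large $P\in\mathcal D$, put $P\setminus F(P)$ into its bin. Bin $i$ receives $O(1/\varepsilon)$ such sets, each of boundary $O(\alpha)B$. Their total weight is at least $\frac{1-3\varepsilon}{1+\varepsilon}L_i\ge L_i-5\varepsilon W$.

Next, process the bins in order. Give bin $i$ chips of members of $\mathcal D$ until the next chip would take their weight above $\mathrm{def}_i$. Validity ensures that enough chips remain for every bin. A chip weighs at most $4\varepsilon W$, so bin $i$ receives chip weight between $\mathrm{def}_i-4\varepsilon W$ and $\mathrm{def}_i$. By Lemma 8, these chips have total boundary $O(\alpha)B$. Every bin now has weight in $[W^--11\varepsilon W,\ (1+3\varepsilon)W]$.

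There remain the unused chips and the sets $P\setminus F(P)$ for small $P\in\mathcal D$. Each has weight at most $4\varepsilon W$ and boundary $O(\alpha)B$. Their boundaries sum to at most
$$\sum_{P\in\mathcal D}\big(c(P)+2c(F(P))\big)=O(\alpha)kB.$$
Place them by Lemma 10, with $\eta=4\varepsilon$ and with boundaries as loads. Running the whole construction with $\varepsilon/20$ in place of $\varepsilon$ gives the stated bounds. ◀

Theorem 1 is the case $W=W^-=w(V)/k$. We try all positive integers $B$ up to the total edge cost. To cover $\mathsf{OPT}=0$, we also try one value $B>0$ so small that the boundary guarantee is below $1$. We return the cheapest output that meets the weight bounds.

## 3 Hierarchical Partitioning

We now prove Theorem 2. We compute one partition per level, take their common refinements, and pack the resulting cells into the tree.

The levels interact in two ways. A coarse part may contain so much of the finer cuts that the links below it cannot carry them. Conversely, a fine part may inherit too much of a coarser cut. We handle the first problem with additional vertex weights, and the second with the family $\mathcal F$ of Lemma 7.

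The packing uses the following lemma, whose block structure is familiar from [14].

▶ **Lemma 12.** *Suppose that each of a set of items has two sizes, $p\in[0,\bar p]$ and $q\in[0,\bar q]$. The items can be divided into any given number $d$ of groups so that, in each group, the $p$-total exceeds the average by at most $\bar p$ and the $q$-total exceeds the average by at most $\bar q$.*

**Proof.** Pad with zero items, sort by $p$, and form consecutive blocks of $d$ items. Each group receives one item from each block. Then any two $p$-totals differ by at most $\bar p$.

Within a block, give items with larger $q$ to groups with smaller current $q$-total. If two $q$-totals differ by $x\in[0,\bar q]$, their new difference is $x-x'$ for some $x'\in[0,\bar q]$. So any two $q$-totals always differ by at most $\bar q$. ◀

Fix an optimal perfectly balanced mapping, and call its parts *optimal*. Its congestion is an integer of polynomial size divided by some $\kappa_\ell$, so we can guess it. If it is zero, we use a sufficiently small positive guess, as before.

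Let $b_\ell$ be the guess times $\kappa_\ell$. For $\ell=h-1,\dots,1$, replace $b_\ell$ by $\min\{b_\ell,\ b_{\ell+1}k_{\ell+1}/k_\ell\}$. Every optimal part on level $\ell$ still has boundary at most $b_\ell$, because it is the union of its children.

Put $\delta=\varepsilon/4$. Choose $a=\Theta(\alpha(n,k_h))$ large enough for Lemma 7 on every level, and define
$$W_\ell=w(V)/k_\ell,\qquad B_\ell=6ab_\ell,\qquad T_\ell=k_\ell B_\ell.$$
Then $T_1\le\dots\le T_h$. Say that level $\ell$ is *exposed* to level $j<\ell$ if $B_\ell\le B_i$ for all $j\le i\le\ell$.

We compute partitions $\mathcal R_h,\dots,\mathcal R_1$ in this order, with cut degrees $\beta_h,\dots,\beta_1$. On level $j$ we use the vertex weights
$$\nu_j=k_j\sum_{i>j}\frac{\beta_i}{T_i},\qquad w_j=\frac w{W_j}+\frac\delta h\,\nu_j.$$
Let $\mathcal F_j$ consist of the parts of all $\mathcal R_\ell$ with $\ell$ exposed to $j$. For $j\ge2$, obtain $\mathcal R_j$ from Lemma 7 with sizes $w_j/(1+\delta)$, bound $b_j$, number $k_j$ and family $\mathcal F_j$.

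▶ **Lemma 13.** *For all $j\ge1$, every optimal part $S$ on level $j$ has $\nu_j(S)\le h$ and $w_j(S)\le1+\delta$. Every $P\in\mathcal F_j$ satisfies*
$$w(P)\le(1+3\delta)W_j,\qquad c(P)\le B_j,\qquad\nu_j(P)\le4h/\delta.\tag{9}$$
*For $j\ge2$, the parts of $\mathcal R_j$ also satisfy (9), and every optimal part $S$ on level $j$ has $\beta_j(S)\le B_j$.*

**Proof.** We use downward induction on $j$. For $i>j$, an optimal part $S$ on level $j$ is a union of $k_i/k_j$ optimal parts on level $i$. Thus $\beta_i(S)\le T_i/k_j$. This gives $\nu_j(S)\le h$ and $w_j(S)\le1+\delta$.

Let $P\in\mathcal R_\ell$ with $\ell$ exposed to $j$. The first two bounds in (9) follow from $W_\ell\le W_j$ and $B_\ell\le B_j$. Level $\ell$ is also exposed to every $i$ with $j<i<\ell$. Property 3 of Lemma 7 therefore gives $\beta_i(P)\le2c(P)\le2B_i$. The same bound holds for $i=\ell$, since $\beta_\ell(P)=c(P)$. The numbers $k_i$ at least double from level to level, so
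$$\nu_j(P)\le\sum_{j<i\le\ell}\frac{2k_j}{k_i}+\frac{k_j}{k_\ell}\nu_\ell(P)\le2+\frac{2h}\delta\le\frac{4h}\delta.$$

Now let $j\ge2$. The optimal parts satisfy the hypothesis of Lemma 7, and Property 2 gives $\beta_j(S)\le6ab_j=B_j$. A set $X\notin\mathcal F_j$ in Property 1 has $w_j(X)\le(1+\delta)^2$ and $c(X)\le ab_j$, so it satisfies (9). By Property 1, all parts of $\mathcal R_j$ then satisfy (9). ◀

The first level is treated separately, because it must have exactly $k_1$ parts.

▶ **Lemma 14.** *A partition $\mathcal R_1$ into $k_1$ parts can be computed such that every part $P$ has*
$$w(P)\le(1+\varepsilon)W_1,\qquad c(P)=O(B_1),\qquad\nu_1(P)=O(h).$$
*If $\ell$ is exposed to level $1$ and $R\in\mathcal R_\ell$, then $c(R\cap P,V\setminus P)=O(B_\ell)$.*

**Proof.** Apply Theorem 11 with weights $w_1$, bounds $W=1+\delta$ and $B=b_1$, and accuracy $\delta$. Its hypothesis holds by Lemma 13. We obtain sets $X_1,\dots,X_{k_1}$ with $w(X_i)\le(1+3\delta)W_1$, $c(X_i)=O(B_1)$ and $\nu_1(X_i)=O(h)$.

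Let $\mathcal F'$ consist of the parts of all $\mathcal R_\ell$ with $\ell$ exposed to level $1$ and $k_\ell\ge k_1/\delta$. Starting from the partition $X_1,\dots,X_{k_1}$, run the process of Observation 6 on the list that contains these sets and $\mathcal F'$. Regard the parts of the $X_i$ as bins, and all other parts as loose sets. The bins keep the three bounds above.

A loose set $P$ weighs at most $(1+3\delta)\delta W_1\le2\delta W_1$. Give it the load $c(P)/B_1+\nu_1(P)/h$, which is $O(1)$ by (9). The loads sum to $O(k_1)$, because the cut has not grown and $\nu_1(V)\le k_1h$. Lemma 10 with $\eta=2\delta$ now yields $\mathcal R_1$ with the three stated bounds.

Merging parts creates no cut edges. So for $R\in\mathcal F'$, the last claim follows from Observation 6. For any other exposed level we have $k_\ell<k_1/\delta$. Then $T_1\le T_\ell$ gives $B_1\le B_\ell/\delta$, and the claim follows from $c(P)=O(B_1)$. ◀

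A *cell* on level $\ell$ is a nonempty set $R_1\cap\dots\cap R_\ell$ with $R_j\in\mathcal R_j$ for all $j$.

▶ **Lemma 15.** *There is a constant $\Gamma$, depending only on $\varepsilon$, such that every cell $C$ on level $\ell$ has $c(C)\le\Gamma\ell B_\ell$.*

**Proof.** Let $\Gamma\ge1$ be at least as large as the constants in Lemma 14, and use induction on $\ell$. Write $C=R_1\cap\dots\cap R_\ell$. Let $i<\ell$ be the largest index with $B_i<B_\ell$, or let $i=0$ if there is none.

An edge that leaves $C$ either leaves $R_1\cap\dots\cap R_i$, or leaves some $R_j$ with $i<j\le\ell$. Edges of the first kind do not exist if $i=0$. Otherwise they cost at most $\Gamma iB_i\le\Gamma iB_\ell$ by induction.

An edge of the second kind has an endpoint in $R_j\cap R_\ell$. If $j<\ell$, then $\ell$ is exposed to $j$. By Property 3 of Lemma 7, or by Lemma 14 if $j=1$, these edges cost at most $\Gamma B_\ell$ for each $j$. If $j=\ell$, they cost at most $c(R_\ell)\le\Gamma B_\ell$. Adding up the bounds proves the lemma. ◀

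It remains to pack the cells. The following statement implies Theorem 2.

▶ **Theorem 16.** *Under the hypotheses of Theorem 2, let $\mathsf{OPT}$ be the optimal congestion. A mapping can be computed in which every part $P$ on every level $\ell\ge1$ satisfies*
$$w(P)\le(1+\varepsilon)\ell\,W_\ell,\qquad c(P)\le O\big(h\ell\,\alpha(n,k_h)\big)\cdot\mathsf{OPT}\cdot\kappa_\ell.$$

**Proof.** Let $\gamma_\ell$ be the cut degree of the partition into cells of level $\ell$, and put
$$\mu_\ell=\frac{\gamma_\ell}{T_\ell}+\frac{\nu_\ell}{k_\ell}=\frac{\gamma_\ell}{T_\ell}+\sum_{i>\ell}\frac{\beta_i}{T_i}.$$
We have $\gamma_{\ell+1}\le\gamma_\ell+\beta_{\ell+1}$ and $T_{\ell+1}\ge T_\ell$. Hence $\mu_{\ell+1}\le\mu_\ell$ at every vertex.

By Lemmas 13–15, there is a constant $\Gamma'$ such that every cell $C$ on level $\ell$ has
$$w(C)\le(1+\varepsilon)W_\ell,\qquad\mu_\ell(C)\le\Gamma'h/k_\ell.\tag{10}$$

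We build the mapping from the top down. Every part $P$ on level $\ell$ will be a union of cells of that level, with
$$w(P)\le(1+\varepsilon)\ell\,W_\ell,\qquad\mu_\ell(P)\le\Gamma'h\ell/k_\ell.\tag{11}$$
On level $1$ we take the $k_1$ parts of $\mathcal R_1$.

Given a part on level $\ell$, distribute its cells of level $\ell+1$ among its $k_{\ell+1}/k_\ell$ children. Use Lemma 12 with the sizes $w$ and $\mu_{\ell+1}$. By (11) and $\mu_{\ell+1}\le\mu_\ell$, the two averages are at most $(1+\varepsilon)\ell W_{\ell+1}$ and $\Gamma'h\ell/k_{\ell+1}$. Adding the bounds (10) for one cell gives (11) on level $\ell+1$.

Finally, every part $P$ on level $\ell$ has
$$c(P)\le\gamma_\ell(P)\le T_\ell\,\mu_\ell(P)\le\Gamma'h\ell B_\ell.$$
If $\mathsf{OPT}>0$, then $B_\ell\le6a\cdot\mathsf{OPT}\cdot\kappa_\ell$. If $\mathsf{OPT}=0$, the small positive guess makes the right-hand side less than $1$, so $c(P)=0$. ◀

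## References

1. A. Anand, E. Lee, J. Li, and T. Saranurak. Approximating small sparse cuts. In *Proc. of the 56th STOC*, 2024. arXiv:2403.08983.
2. K. Andreev and H. Räcke. Balanced graph partitioning. *Theory Comput. Syst.*, 39(6):929–939, 2006.
3. S. Arora, B. Barak, and D. Steurer. Subexponential algorithms for unique games and related problems. *J. ACM*, 62(5), 2015.
4. N. Bansal, U. Feige, R. Krauthgamer, K. Makarychev, V. Nagarajan, J. Naor, and R. Schwartz. Min-max graph partitioning and small set expansion. *SIAM J. Comput.*, 43(2):872–904, 2014. Numbering as in arXiv:1110.4319.
5. N. Bansal, K.-W. Lee, V. Nagarajan, and M. Zafer. Minimum congestion mapping in a cloud. In *Proc. of the 30th PODC*, 2011.
6. T. K. Carne. A transmutation formula for Markov chains. *Bull. Sci. Math.*, 109, 1985.
7. E. Chlamtac, K. Makarychev, and Y. Makarychev. How to play unique games using embeddings. In *Proc. of the 47th FOCS*, 2006.
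8. A. E. Feldmann and L. Foschini. Balanced partitions of trees and applications. *Algorithmica*, 71:354–376, 2015.
9. M. Hajiaghayi. One tree for all cuts: Tight bounds and polynomial-time constructions. arXiv:2612.47002.
10. M. Hajiaghayi, T. Johnson, M. R. Khani, and B. Saha. Hierarchical graph partitioning. In *Proc. of the 26th SPAA*, pages 51–60, 2014.
11. C. Harrelson, K. Hildrum, and S. Rao. A polynomial-time tree decomposition to minimize congestion. In *Proc. of the 15th SPAA*, pages 34–43, 2003.
12. R. O'Donnell and D. Witmer. Markov chain methods for small-set expansion. arXiv:1204.4688, 2012.
13. H. Räcke and R. Stotz. Improved approximation algorithms for balanced partitioning problems. In *Proc. of the 33rd STACS*, pages 58:1–58:14, 2016.
14. D. B. Shmoys and É. Tardos. An approximation algorithm for the generalized assignment problem. *Math. Program.*, 62:461–474, 1993.
15. N. Th. Varopoulos. Long range estimates for Markov chains. *Bull. Sci. Math.*, 109, 1985.
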